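# Deep Rewiring as implemented: Sharp convergence bounds for sampling very sparse networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A device that can store only $K$ of the $M$ potential connections of a network has to learn within that budget. The DEEP R algorithm of Bellec, Kappel, Maass and Legenstein does so by replacing every vanishing connection with a random one. Its convergence theorem gives no rate, and it concerns an idealized process that runs an exact diffusion and remembers all dormant parameters. We prove convergence for the algorithm itself, with discrete steps, mini-batch gradients and no memory of dormant connections. Under smoothness and a Poincaré inequality, it converges geometrically to a unique stationary distribution within $O(K\sqrt\eta)$ of the constrained posterior in total variation, where $\eta$ is the learning rate. This order is optimal in $K$ and $\eta$, and $M$ does not enter. We also prove the Poincaré inequality for bounded or weakly interacting error functions under any matroid constraint, and obtain convergence uniformly in the width for smooth deep networks with unbounded gradients.

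## 1 Introduction

The memory needed to train a network is set by the largest number of connections that it ever holds. Pruning after training does not lower this number. DEEP R (Bellec et al., 2018) keeps it fixed. The algorithm runs noisy gradient descent on the active connections, deletes those whose parameter crosses zero, and inserts randomly chosen connections with weight zero.

The theoretical case for this rule is that it samples weights and architectures from a constrained Bayesian posterior. Theorem 2 of Bellec et al. identifies the stationary distribution of a related Markov chain. That chain integrates a stochastic differential equation exactly and stores a parameter for each of the $M$ potential connections. The authors point out that their implementation discards the dormant parameters, and they leave unproved their expectation that this matters little.

This gap is not a routine discretization problem. The sparse weight vectors form a union of orthants, and about $M$ orthants meet along each boundary face. The drift jumps whenever a connection is replaced. The algorithm is not reversible, and it puts positive probability on the boundary, which the posterior does not.

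In this article we close the gap, with an explicit convergence rate and a sharp bound on the bias. The main idea is to compare the algorithm with a posterior that has been corrected in a thin layer around zero weight. The correction is explicit and agrees across orthants, so the rewiring step preserves it exactly, however many dormant connections there are.

## 2 Rewiring under a connectivity constraint

Let $\mathcal X$ be a nonempty family of $K$-element subsets of $\{1,\dots,M\}$, the admissible architectures. A configuration is a pair $(S,\theta)$ with $S\in\mathcal X$ and $\theta$ in the orthant
$$O_S=\{\theta\in[0,\infty)^M:\theta_k=0\text{ for }k\notin S\}.$$
The weight of connection $k$ is $\theta_k$ times a fixed sign. The error $E$ is a function on $\Theta=\bigcup_S O_S$ that is $C^2$ on each closed orthant. Gradients are taken in the active coordinates.

For a temperature $T>0$ and an $\ell_1$ coefficient $\alpha>0$, the constrained tempered posterior is
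$$\pi(S,d\theta)=Z^{-1}e^{-U(\theta)}\prod_{k\in S}d\theta_k,\qquad U=\frac{E+\alpha|\theta|_1}{T},\tag{1}$$
where we assume $Z<\infty$. This is the training goal of Bellec et al. with exactly $K$ active connections, after the dormant parameters, which have identical priors, are integrated out. We write $\pi_0$ for the prior, that is, the case $E=0$.

**The algorithm:** Let $\widehat E_k$ be an unbiased estimate of $\partial_kE(\theta)$ from a fresh mini-batch. One iteration has two steps.

1. *Parameter update.* With independent standard Gaussians $\xi_k$, set simultaneously for all $k\in S$
$$\theta_k\leftarrow\big(\theta_k-\eta\widehat E_k-\eta\alpha+\sqrt{2\eta T}\,\xi_k\big)_+ .$$
2. *Rewiring.* Draw $S$ uniformly from the members of $\mathcal X$ that contain $\{k:\theta_k>0\}$.

When $\mathcal X$ consists of all $K$-subsets, this is Algorithm 1 of Bellec et al. We denote its transition kernel by $P$ and its distribution after $n$ iterations by $\mu_n$. We put $h=\eta T$.

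**Assumptions:** The quantitative bounds use two conditions. Neither requires convexity.

**(A1)** For all $S\in\mathcal X$ and $k\in S$, we have $|\widehat E_k+\alpha|/T\le G$ almost surely on $O_S$, and $\sum_{j\in S}\sup_{O_S}|\partial_j\partial_kU|\le L$. Put $\Lambda=G^2+L$.

**(A2)** Every bounded $f:\Theta\to\mathbb R$ that is Lipschitz on each orthant satisfies the Poincaré inequality $\lambda\operatorname{Var}_\pi f\le\int|\nabla f|^2d\pi$, with $\lambda>0$.

When both conditions are used, we decrease $\lambda$ if necessary so that $\lambda\le\Lambda$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change between occurrences, and $\asymp$ denotes equality up to such factors.

## 3 Convergence properties of DEEP R

This section describes the results. The formal statements and their proofs are in the appendices.

**Rate and bias:** Our main result is Theorem 1 in Appendix B. Assume (A1), (A2) and $h\le c\lambda/(K\Lambda)^2$. Then, for any family $\mathcal X$, DEEP R has a unique stationary distribution $\pi_\eta$, and
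$$\boxed{\;\|\mu_n-\pi_\eta\|_{\rm TV}\le W e^{CK-c\lambda hn},\qquad \|\pi_\eta-\pi\|_{\rm TV}\le CK\Lambda\sqrt{h/\lambda}\;}\tag{2}$$
where $W=\|d\mu_0/d\pi\|_{L^2(\pi)}$. With a suitable learning rate, accuracy $\varepsilon\le1/2$ is therefore reached after
$$O\!\left(\frac{K^2\Lambda^2}{\lambda^2\varepsilon^2}\Big(K+\log\frac W\varepsilon\Big)\right)$$
iterations and is kept at all later times.

**The Poincaré constant:** One might fear that $M$ re-enters through $\lambda$. Theorem 2 in Appendix C bounds $\lambda$ when $\mathcal X$ is the set of bases of a matroid. This includes a global budget, a budget per layer, and a fixed fan-in per neuron. Two cases are useful.

- If $E$ is bounded, (A2) holds with $\lambda=\frac{\alpha^2}{4T^2}e^{-(\sup E-\inf E)/T}$.
- Suppose that changing one weight changes $E$ by at most $BT$, and put $\kappa=e^BT/\alpha$. If $|\partial_j\partial_kU|\le1/(18K\kappa^2)$ for $j\ne k$, then (A2) holds with $\lambda=1/(8\kappa^2)$. Here the range of $E$ may grow linearly with $K$.

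Neither value involves $M$ or $K$.

**Unbounded gradients:** The gradients of a deep network can grow polynomially with its weights, so (A1) may fail. Theorem 3 in Appendix D dispenses with both (A1) and (A2). For matroid constraints and nonnegative errors whose values and first two derivatives grow polynomially, it gives
$$\|\mu_n-\pi\|_{\rm TV}\le\varepsilon\qquad\text{whenever }\eta\le\eta_0\text{ and }\tau/\eta\le n\le\eta^{-3/2},\tag{3}$$
with $\eta_0$ and $\tau$ independent of $M$. This covers the cross-entropy error of feed-forward networks of fixed depth, with bounded inputs and activations such as tanh or softplus. Biases are counted as connections from a constant input. Only $K$ weights are nonzero, so the growth bounds do not depend on the widths of the hidden layers.

**Sharpness:** For linear $U$ the stationary distribution can be computed exactly (Proposition 1 in Appendix E). For $E=0$ the bias matches (2) up to a universal factor, for all $K$ and $M$. An error of order $\sqrt\eta$ can persist even if one observes only the architecture $S$.

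## 4 Discussion

**Related Work:** The closest result is Theorem 2 of Bellec et al. (2018). From it we take the view of rewiring as resampling the architecture given the weights. Later prune-and-regrow methods (Mocanu et al., 2018; Evci et al., 2020) aim at optimization. Arnstad et al. (2026) sample sparse networks with sticky piecewise deterministic processes, a different algorithm. We know of no earlier proof that DEEP R itself approaches the posterior.

Projected Langevin algorithms on convex sets were analyzed by Bubeck et al. (2018) and, for nonconvex losses, by Lamperski (2021). Zheng & Lamperski (2022) obtained Wasserstein error $O(n^{-1/2}\log n)$ on a convex polyhedron. Smooth nonconvex domains are treated by Sato et al. (2022) and in arXiv:2612.11298. None of these domains branches. On branching spaces, Nye (2015) proved weak convergence of driftless random walks on cubical complexes, and Dwaraknath & Ying (2025) developed a Langevin scheme for metric graphs, which corresponds to $K=1$.

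Our proofs borrow several ideas. Boundary effects of order $\sqrt h$ and their connection to ladder heights are classical (Siegmund, 1979; Asmussen et al., 1995; Chang & Peres, 1997). Balancing dissipation against a one-step error under a functional inequality follows Vempala & Wibisono (2019). The absorption of mini-batch noise by the Gaussian noise was exploited by Das et al. (2023). Appendix C adapts the trickle-down method (Oppenheim, 2018; Anari et al., 2019) in its squared-generator form (Knabe, 1988; Caputo, 2008; Chen & Liu, 2026). Appendix D uses a weak Poincaré inequality in the spirit of Röckner & Wang (2001). The new ingredients are the corrected posterior (8) and the energy inequality (13), which hold uniformly in the branching.

**Conclusions:** Forgetting dormant connections does not prevent DEEP R from sampling the constrained posterior. Together with time discretization and mini-batching, it costs a bias of order $K\sqrt\eta$. Like the original theory, our results need a smooth error and $T>0$, so they do not cover exact ReLU activations or noiseless training. For strongly multimodal posteriors $\lambda$ can be exponentially small, and we do not claim fast mixing in that case.

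## References

- N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II. *STOC*, 2019.
- A. Arnstad, G. O. Storvik, F. Pagani, L. Rønneberg. Sparse Bayesian neural networks via sticky piecewise deterministic Markov processes. arXiv:2610.32753, 2026.
- S. Asmussen. *Applied Probability and Queues*, 2nd ed. Springer, 2003.
- S. Asmussen, P. Glynn, J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5, 1995.
- G. Bellec, D. Kappel, W. Maass, R. Legenstein. Deep Rewiring: Training very sparse deep networks. *ICLR*, 2018. arXiv:1711.05136.
- S. Bubeck, R. Eldan, J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59, 2018.
- P. Caputo. On the spectral gap of the Kac walk and other binary collision processes. *ALEA* 4, 2008.
- J. T. Chang, Y. Peres. Ladder heights, Gaussian random walks and the Riemann zeta function. *Ann. Probab.* 25, 1997.
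- X. Chen, K. Liu. Spectral gap of down-up walks via trickle-down: A simplified and sharpened analysis. arXiv:2609.19514, 2026.
- A. Das, D. Nagaraj, A. Raj. Utilising the CLT structure in stochastic gradient based sampling. *COLT*, 2023.
- R. V. Dwaraknath, L. Ying. Sampling on metric graphs. arXiv:2512.02175, 2025.
- U. Evci, T. Gale, J. Menick, P. S. Castro, E. Elsen. Rigging the lottery. *ICML*, 2020.
- A. J. E. M. Janssen, J. S. H. van Leeuwaarden. On Lerch's transcendent and the Gaussian random walk. *Ann. Appl. Probab.* 17, 2007.
- S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.* 52, 1988.
- A. Lamperski. Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. *COLT*, 2021.
- D. C. Mocanu et al. Scalable training of artificial neural networks with adaptive sparse connectivity inspired by network science. *Nat. Commun.* 9, 2018.
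- T. M. W. Nye. Convergence of random walks to Brownian motion on cubical complexes. arXiv:1508.02906, 2015.
- I. Oppenheim. Local spectral expansion approach to high dimensional expanders, part I. *Discrete Comput. Geom.* 59, 2018.
- *Projected stochastic gradient Langevin dynamics for constrained sampling on non-convex domains.* arXiv:2612.11298, 2026.
- M. Röckner, F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.
- K. Sato, A. Takeda, R. Kawai, T. Suzuki. Convergence error analysis of reflected gradient Langevin dynamics for globally optimizing non-convex constrained problems. arXiv:2203.10215, 2022.
- D. Siegmund. Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11, 1979.
- S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: Isoperimetry suffices. *NeurIPS*, 2019.
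- Y. Zheng, A. Lamperski. Constrained Langevin algorithms with L-mixing external random variables. arXiv:2205.14192, 2022.

## A Methods: A single connection near zero

We first study the update $x\mapsto(x+\beta+\xi)_+$ on $[0,\infty)$. Let $\varphi$ be the standard Gaussian density and let $\sigma=\delta_0+dx$. Write $p_z(y)$ for the $\sigma$-density of $(z+\xi)_+$. Thus $p_z(y)=\varphi(y-z)$ for $y>0$, and $p_z(0)=\mathbb P(\xi\le-z)$.

**The invariant measure without drift:** Let $H$ be the law of the first positive value of a standard Gaussian random walk, let $a$ be its mean, and put $m=a\sum_{i\ge0}H^{*i}$. We use two classical facts (Asmussen, 2003, Section VIII.2 and Theorem VII.2.10).

- *Duality.* The measure $\sum_iH^{*i}$ is the expected occupation measure of the walk before its first return to $(-\infty,0]$.
- *Exponential renewal theorem.* If $H$ has a density and an exponential moment, and $z$ is bounded and decays exponentially, then $(\sum_iH^{*i}*z)(x)=a^{-1}\int_0^\infty z+O(e^{-cx})$ for some $c>0$.

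By duality, $m/a$ is the occupation measure of one excursion from $0$ of the recurrent chain $x\mapsto(x+\xi)_+$. Hence $m$ is invariant for this chain. By duality and symmetry, $H$ has density $z(x)=a^{-1}\int\varphi(x+y)\,m(dy)$, which is positive, continuous and $O(e^{-x^2/2})$. Therefore $m=v\sigma$, where $v(0)=a$ and $v=m*z$ on $(0,\infty)$. The renewal theorem gives $v\asymp1$ and $v(x)=1+O(e^{-cx})$.

**The first-order correction:** Define
$$V(x)=m[0,x],\qquad \psi(0)=0,\qquad\psi(x)=\frac{V(x)}{v(x)}-x\quad(x>0).$$
The function $\psi$ is bounded and converges exponentially fast to a constant. The next lemma says that $m_\beta=e^{\beta(2x+\psi(x))}m$ is invariant under drift $\beta$, up to an error of order $\beta^2$ located near zero. Put
$$F_\beta(x,y)=v(x)e^{\beta(2x+\psi(x))}p_{x+\beta}(y),\qquad A_\beta(x,y)=F_\beta(x,y)-F_\beta(y,x),$$
and $r_\beta(y)=\int A_\beta(x,y)\,\sigma(dx)$.

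**Lemma 1.** *For $|\beta|\le c$ and $i=0,1,2$, we have $|\partial_\beta^iA_\beta(x,y)|\le Ce^{-c(x+y)}$. Moreover $\int r_\beta\,d\sigma=0$, and $|r_\beta(y)|\le C\beta^2e^{-cy}$ for $\sigma$-almost every $y$.*

*Proof.* For $x,y>0$,
$$A_\beta(x,y)=\big(v(x)e^{\beta\psi(x)}-v(y)e^{\beta\psi(y)}\big)\,e^{\beta(x+y)-\beta^2/2}\varphi(y-x).$$
The first factor and its first two $\beta$-derivatives are $O(e^{-c\min(x,y)})$. Together with the Gaussian factor, this gives the first bound for small $\beta$. If one argument is zero, both terms of $A_\beta$ and their derivatives have Gaussian decay in the other argument. Antisymmetry gives $\int r_\beta\,d\sigma=0$.

Let $V_\beta(x)=m_\beta[0,x]$. The measure $r_\beta\sigma$ is the change in $m_\beta$ after one update, so
$$\int_{[0,y]}r_\beta\,d\sigma=\int_0^\infty V_\beta(s)\varphi(y-\beta-s)\,ds-V_\beta(y).$$
At $\beta=0$ this vanishes by invariance of $m$. Also,
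$$\partial_\beta V_\beta(x)\big|_{\beta=0}=\int_0^x\big(sv(s)+V(s)\big)\,ds=xV(x).$$
The derivative of the preceding expression at $\beta=0$ is therefore
$$\int_0^\infty\big(s+(y-s)\big)V(s)\varphi(y-s)\,ds-yV(y)=0 .$$
Thus $r_\beta$ and $\partial_\beta r_\beta$ vanish almost everywhere at $\beta=0$. Taylor's formula and the bound for $i=2$ finish the proof. ∎

**A smoothing kernel that fixes zero:** Let $q(t)=\inf\{x\ge0:V(x)\ge t\}$. This function vanishes for $t\le a$, maps Lebesgue measure on $[0,\infty)$ to $m$, and satisfies $|q(t)-t|\le C$ for $t\ge0$. Let $\zeta$ have density $\rho(s)\propto(a^2-s^2)_+^2$. For $t\ge0$, let $J_t$ be the law of $q(t+\zeta)=q(|t+\zeta|)$. The random map $t\mapsto|t+\zeta|$ preserves Lebesgue measure on the half-line. Hence
$$J_0=\delta_0,\qquad\int_0^\infty J_t\,dt=m,\qquad\operatorname{supp}J_t\subset[t-C,t+C].\tag{4}$$

We now let the drift vary. The weight $\omega$ below will represent the influence of the other connections.

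**Lemma 2.** *Let $\gamma\le c$, let $u$ be $C^2$ on $[0,\infty)$, and put $b=-u'/2$. Suppose that $|b|\le\gamma$, $|b'|\le\gamma^2$, $|\omega|\le B$ and $|\omega'|\le B\gamma^2$. Put*
$$F(x,y)=\omega(x)e^{-u(x)+b(x)\psi(x)}v(x)\,p_{x+b(x)}(y).$$
*Then every $g\in L^2(e^{-u}m)$ satisfies*
$$\Big|\iint\big(g(y)^2-g(x)^2\big)F\,d\sigma\,d\sigma\Big|\le CB\gamma^2\Big(\int g^2e^{-u}dm\Big)^{1/2}\Big(\int_0^\infty e^{-u(t)}\operatorname{Var}_{J_t}g\,dt\Big)^{1/2}.\tag{5}$$

*Proof.* Put $\chi(x)=\omega(x)e^{-u(x)-2xb(x)}$, so that $F(x,y)=\chi(x)F_{b(x)}(x,y)$. Then
$$F(x,y)-F(y,x)=\chi(0)A_{b(0)}(x,y)+e_1+e_2,\tag{6}$$
where
$$e_1=\chi(x)A_{b(x)}(x,y)-\chi(0)A_{b(0)}(x,y),\qquad e_2=\chi(x)F_{b(x)}(y,x)-\chi(y)F_{b(y)}(y,x).$$
We claim that $|e_1|+|e_2|\le CB\gamma^2e^{-u(x)-c|x-y|}$.

For $e_1$, note that
$$|u(0)-u(x)-2xb(x)|=2\Big|\int_0^x\big(b(s)-b(x)\big)\,ds\Big|\le\min(\gamma^2x^2,4\gamma x).$$
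Hence $|\chi(x)-\chi(0)|\le CB\gamma^2(1+x)^2e^{-u(0)+4\gamma x}$. We also have $|b(x)-b(0)|\le\gamma^2x$ and $e^{-u(0)}\le e^{-u(x)+2\gamma x}$. Lemma 1 now gives the claim for $e_1$.

For $e_2$, differentiate
$$s\mapsto\chi(s)F_{b(s)}(y,x)=\omega(s)\,e^{-u(s)+b(s)(2(y-s)+\psi(y))}\,v(y)\,p_{y+b(s)}(x)$$
between $x$ and $y$. Since $u'=-2b$, the exponent has derivative $b'(s)(2(y-s)+\psi(y))$. Both $p_{y+\beta}(x)$ and its $\beta$-derivative are $O(e^{-|x-y|})$ for $|\beta|\le1$. The whole derivative is therefore at most $CB\gamma^2(1+|x-y|)e^{-u(x)-(1-4\gamma)|x-y|}$ in absolute value. This proves the claim.

The integral in (5) is half the integral of $g(y)^2-g(x)^2$ against (6). By Lemma 1, the first term of (6) contributes $\chi(0)\int(g(y)^2-g(0)^2)\,r_{b(0)}(y)\,\sigma(dy)$. Since $m\asymp\sigma$ has an atom at zero, all three contributions are bounded by
$$CB\gamma^2\iint|g(x)^2-g(y)^2|\,e^{-u(x)-c|x-y|}\,m(dx)\,m(dy).$$
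By Cauchy–Schwarz and $|u'|\le2\gamma$, it remains to show that
$$\iint\big(g(x)-g(y)\big)^2e^{-u(x)-c|x-y|}\,m(dx)\,m(dy)\le C\int_0^\infty e^{-u(t)}\operatorname{Var}_{J_t}g\,dt.\tag{7}$$

Let $\bar g=g\circ q$ and $I_i=[ia/2,(i+1)a/2)$ for $i\ge0$. Let $d_i$ be the integral of $(\bar g(s)-\bar g(s'))^2$ over $(I_i\cup I_{i+1})^2$. If $|t-(i+1)a/2|\le a/4$, then $t+\zeta$ has density at least $c$ on $I_i\cup I_{i+1}$, so $d_i\le C\operatorname{Var}_{J_t}g$. For $i\le j$, inserting a uniform point in each intermediate interval gives
$$\iint_{I_i\times I_j}\big(\bar g(s)-\bar g(s')\big)^2ds\,ds'\le C(1+j-i)\sum_{l=i}^jd_l .$$
Sum this against the exponential weights, using $|q(s)-s|\le C$, $|u'|\le2\gamma$ and the smallness of $\gamma$. The left side of (7) is then at most $C\sum_le^{-u(la/2)}d_l$, which proves (7). ∎

## B Analysis of convergence of the implemented algorithm

Throughout this appendix we assume (A1) and $K\gamma\le c$, where $\gamma=\sqrt{h\Lambda}$. We work in the units $x=\theta/\sqrt{2h}$. Let $w(x)$ be the density of $\pi$ in these units, and put $b=\frac12\nabla\log w$. The parameter update becomes $y=(x+\hat b+\xi)_+$ with $\mathbb E\hat b=b(x)$. On each orthant,
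$$|\hat b_k|,\ |b_k|\le\gamma,\qquad\sum_j\ell_{jk}\le\gamma^2,\quad\text{where }\ell_{jk}=\sup|\partial_kb_j|.$$

The *corrected posterior* is the probability distribution
$$\nu(S,dx)=Z_\nu^{-1}\,w(x)\exp\Big(\sum_{k\in S}b_k(x)\psi(x_k)\Big)\prod_{k\in S}m(dx_k).\tag{8}$$
We write $\|\cdot\|$ for the norm of $L^2(\nu)$. For $t\in O_S$, put $J_t=\bigotimes_{k\in S}J_{t_k}$. Because $J_0=\delta_0$, this measure on $\Theta$ does not depend on which orthant containing $t$ is used. For a function $g$ on $\Theta$, define
$$Jg(t)=\int g\,dJ_t,\qquad\mathcal D(g)=\int\operatorname{Var}_{J_t}g\;\pi(dS,dt).$$

We first compare $\nu$ with $\pi$. We then show that an update nearly preserves $\nu$ (Lemma 4) and dissipates an amount of order $\mathcal D$ (Lemma 5).

**Lemma 3.**

1. *We have $Z_\nu\asymp1$, $\|\nu-\pi\|_{\rm TV}\le CK\gamma$ and $\pi\le e^{CK}\nu$.*
2. *Under $\nu$, given $x$, the architecture is uniform among those containing $\operatorname{supp}x$.*
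3. *For $g\ge0$, we have $\int g\,d\nu\asymp\int Jg\,d\pi$. For bounded $g$, we have $|\nabla Jg(t)|^2\le C\operatorname{Var}_{J_t}g$.*
4. *Under (A2), $\mathcal D(g)\ge ch\lambda\operatorname{Var}_\nu g$ for every function $g\in L^2(\nu)$ on $\Theta$.*

*Proof.* (1) Along a coordinate half-line, $e^{-2\gamma s}\le w(s)/w(0)\le e^{2\gamma s}$. Hence
$$\int w\,d|m-\mathrm{Leb}|\le Cw(0)\le C\gamma\int w\,ds .$$
Expanding the product measure gives, on each orthant,
$$\int w\,d|m^{\otimes K}-\mathrm{Leb}^{\otimes K}|\le\big((1+C\gamma)^K-1\big)\int w\,dx .$$
The exponential factor in (8) is $1+O(K\gamma)$. Summing over orthants proves the first two claims. The third follows from $v\ge c$.

(2) On vectors with support $A\subset S$, the Lebesgue density of (8) is
$$Z_\nu^{-1}w(x)\,a^{K-|A|}\prod_{k\in A}v(x_k)e^{b_k(x)\psi(x_k)}.$$
The derivatives that occur here are taken within the face spanned by $A$. So the expression does not depend on $S$.

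(3) By (4), $w(y)\asymp w(t)$ for $y\in\operatorname{supp}J_t$, and $\int J_t\,dt=m^{\otimes K}$ on each orthant. This gives the first claim. For the second, write
$$\partial_kJg(t)=-\mathbb E\big[g(q(t+\zeta))\,(\rho'/\rho)(\zeta_k)\big],$$
with $q$ applied coordinatewise. The variables $(\rho'/\rho)(\zeta_k)$ are independent and centered, with a common finite variance. Bessel's inequality gives the bound.

(4) Let $g$ be bounded. Then $Jg$ is a bounded function on $\Theta$ that is Lipschitz on each orthant. In the present units, (A2) has constant $2h\lambda\le2$. With $z=\int Jg\,d\pi$, part (3) gives
$$\operatorname{Var}_\nu g\le C\int J\big[(g-z)^2\big]d\pi=C\big(\mathcal D(g)+\operatorname{Var}_\pi Jg\big)\le\frac C{h\lambda}\mathcal D(g).$$
Truncating the values of $g$ does not increase $\mathcal D$, so the bound extends to $L^2(\nu)$. ∎

In the next three lemmas, $\mathbb E_\nu$ refers to $(S,x)\sim\nu$ followed by a parameter update with the exact gradient, whose result is $y$. We absorb the drift into the increment, so that $y=(x+\xi)_+$ with $\xi\sim\mathcal N(b(x),I)$. Put $\Gamma(dx,d\xi)=m(dx)\varphi(\xi)\,d\xi$. On each orthant, the density of $(x,\xi)$ relative to $\Gamma^{\otimes K}$ is
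$$\Phi=Z_\nu^{-1}w(x)\exp\sum_j\Big(b_j(x)\big(\psi(x_j)+\xi_j\big)-\tfrac12b_j(x)^2\Big).\tag{9}$$
Since $|x-y|_1\le|\xi|_1$,
$$c\,w(y)e^{-3\gamma|\xi|_1}\le\Phi\le C\,w(y)e^{3\gamma|\xi|_1}.\tag{10}$$

Under the one-dimensional measure $\Gamma$, both $x$ and $y$ have distribution $m$. Given $y>0$, the law of $x$ is $m(dx)\varphi(y-x)/v(y)$. Given $y=0$, the law of $(x,\xi)$ is $a^{-1}\mathbf 1_{\{\xi\le-x\}}\Gamma$. So $e^{|\xi|}$ has bounded conditional expectation given $z$, both for $z=x$ and for $z=y$. With Jensen's inequality this gives
$$\Gamma\big[e^{3\gamma|\xi|}\,\big|\,z\big]\le e^{C\gamma},\qquad\Gamma\big[|\xi|e^{3\gamma|\xi|}\,\big|\,z\big]\le C,\qquad\Gamma\big[e^{-3\gamma|\xi|}\,\big|\,z\big]\ge e^{-C\gamma}.\tag{11}$$

**Lemma 4.** *Every function $g\in L^2(\nu)$ on $\Theta$ satisfies*
$$\big|\mathbb E_\nu\, g(y)^2-\|g\|^2\big|\le CK\gamma^2\|g\|\,\mathcal D(g)^{1/2}.$$

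*Proof.* Number the coordinates of each orthant $1,\dots,K$, and pass from $x$ to $y$ one coordinate at a time. The $k$th increment is $g(z,y_k)^2-g(z,x_k)^2$, where $z_j=y_j$ for $j<k$ and $z_j=x_j$ for $j>k$.

Fix $(x_j,\xi_j)$ for all $j\ne k$. We apply Lemma 2 in coordinate $k$, with $e^{-u(x_k)}=w(x)$ and with $\omega$ equal to the product of the exponential factors $j\ne k$ in (9). We have
$$\omega'=\omega\sum_{j\ne k}\partial_kb_j\,\big(\psi(x_j)+\xi_j-b_j\big),$$
so the hypotheses hold with
$$B=Ce^{\gamma\sum_{j\ne k}|\xi_j|}\Big(1+\gamma^{-2}\sum_{j\ne k}\ell_{jk}|\xi_j|\Big).$$
Moreover, $e^{-u(s)}\le w(z,s)\,e^{2\gamma\sum_{j\ne k}|\xi_j|}$.

Now integrate the other coordinates, conditionally on $z$. By (11), $K\gamma\le c$ and $\sum_j\ell_{jk}\le\gamma^2$, the conditional expectation of $Be^{2\gamma\sum_{j\ne k}|\xi_j|}$ is at most $C$. Cauchy–Schwarz in $(S,z)$ then bounds the absolute value of the expected $k$th increment by
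$$C\gamma^2\|g\|\Big(\sum_S\int m^{\otimes(K-1)}(dz)\int_0^\infty w(z,t_k)\operatorname{Var}_{J_{t_k}}g(z,\cdot)\,dt_k\Big)^{1/2}.$$
Write each factor $m(dz_j)$ as $\int J_{t_j}(dz_j)\,dt_j$, and use $w(z,t_k)\asymp w(t)$. A mean conditional variance is at most the total variance, so the sum in parentheses is at most $C\mathcal D(g)$. Summing over $k$ completes the proof. ∎

**Lemma 5.** *For every $f\in L^2(\nu)$ and every function $g\in L^2(\nu)$ on $\Theta$,*
$$\mathcal E(f,g):=\mathbb E_\nu\big(f(S,x)-g(y)\big)^2\ge c\,\mathcal D(g).$$

*Proof.* In one dimension, weight $\Gamma[\,\cdot\mid y]$ by $e^{-3\gamma|\xi|}$ and normalize. Let $R(y,dx)$ be the resulting law of $x$. By (11), the normalizing constant lies in $[e^{-C\gamma},1]$. From (10) and (4) we obtain
$$\mathcal E(f,g)\ge c\int\mathbb E_t\big(f(S,x)-g(y)\big)^2\,\pi(dS,dt),\tag{12}$$
where under $\mathbb E_t$ we draw $y\sim J_t$ and then draw the $x_j\sim R(y_j,\cdot)$ independently.

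Since $|y_j-t_j|\le C$, the conditional laws given before (11) show that
$$R(y_j,\cdot)\ge c_0\,\mathrm{Unif}[t_j,t_j+1]$$
for a universal $c_0\in(0,1)$. We may therefore generate $x$ as follows. Independently of $y$, choose a set $I\subset S$ that contains each index independently with probability $1-c_0$. For $j\notin I$, draw $x_j$ from the uniform law. For $j\in I$, draw it from the normalized remainder of $R(y_j,\cdot)$. Given $(I,y_I)$, the vectors $x$ and $y$ are independent.

Let $g=\sum_{A\subset S}g_A$ be the orthogonal Hoeffding (Efron–Stein) decomposition under the product measure $J_t$. Then
$$\mathbb E_t(f-g)^2\ge\mathbb E_t\operatorname{Var}\big(g(y)\mid I,y_I\big)=\sum_{A\ne\emptyset}\mathbb P(A\not\subset I)\int g_A^2\,dJ_t\ge c_0\operatorname{Var}_{J_t}g .$$
Inserting this in (12) proves the lemma. ∎

We can now treat a full iteration, including the mini-batch and the rewiring.

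**Lemma 6.** *Let $f\in L^2(\nu)$, of any sign. Then $(f\nu)P=g\nu$ for a function $g\in L^2(\nu)$ on $\Theta$, and*
$$\|g\|^2+c\,\mathcal D(g)\le(1+CK^2\gamma^4)\,\|f\|^2.\tag{13}$$

*Proof.* The upper bound in (10) also holds for the mini-batch update, because $|\hat b_k|\le\gamma$. By (11), the law of $y$ started from $\nu$ is thus at most $C$ times the weight marginal of $\nu$. By Lemma 3(2), rewiring draws the architecture from its conditional law under $\nu$. So $g$ exists and depends only on the weights, and Jensen's inequality gives $\|g\|\le C\|f\|$.

Fix $(S,x)$. Let $\Upsilon$ be the likelihood ratio of the increment $\xi$ under the mini-batch update relative to the exact update. Let $\delta,\delta'$ be independent copies of $\hat b-b$. A Gaussian integral gives
$$\mathbb E_\nu[\Upsilon^2\mid S,x]=\mathbb E\,e^{\delta\cdot\delta'}\le1+(4K\gamma^2)^2,$$
because $\delta\cdot\delta'$ is centered and bounded in absolute value by $4K\gamma^2\le1$.

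Write $\mathcal E=\mathcal E(f,g)$. The definition of $g$ and the identity $\mathbb E_\nu[\Upsilon\mid S,x]=1$ give
$$\begin{aligned}2\|g\|^2&=2\,\mathbb E_\nu[\Upsilon f\,g(y)]=2\,\mathbb E_\nu[f\,g(y)]+2\,\mathbb E_\nu\big[f\,(\Upsilon-1)(g(y)-f)\big]\\&\le\|f\|^2+\mathbb E_\nu\, g(y)^2-\mathcal E+8K\gamma^2\|f\|\,\mathcal E^{1/2}.\end{aligned}$$
Lemmas 4 and 5, together with $\|g\|\le C\|f\|$, yield
$$\|g\|^2\le\|f\|^2-\mathcal E+CK\gamma^2\|f\|\,\mathcal E^{1/2}\le(1+CK^2\gamma^4)\|f\|^2-\tfrac12\mathcal E .$$
Another application of Lemma 5 gives (13). ∎

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. Let $\mathcal X$ be any nonempty family of $K$-subsets, assume (A1) and (A2), and let $h\le c\lambda/(K\Lambda)^2$. Then DEEP R has a unique stationary distribution $\pi_\eta$ and converges to it in total variation from every initial distribution. Its bias satisfies*
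$$\|\pi_\eta-\pi\|_{\rm TV}\le CK\Lambda\sqrt{h/\lambda}.$$
*If $W=\|d\mu_0/d\pi\|_{L^2(\pi)}$ is finite, then $\|\mu_n-\pi_\eta\|_{\rm TV}\le We^{CK-c\lambda hn}$ for all $n$.*

*Proof.* The condition on $h$ reads $K^2\gamma^4\le ch\lambda$. Since $\lambda\le\Lambda$, it also makes $K\gamma$ small. If $f$ has mean zero in Lemma 6, then so does $g$. Lemma 3(4) and (13) then give $\|g\|\le e^{-ch\lambda}\|f\|$. Hence $P$ is a strict contraction on the closed set of probability densities in $L^2(\nu)$. Let $g_*$ be its fixed point, and put $\pi_\eta=g_*\nu$.

Taking $f=g=g_*$ in (13) gives
$$ch\lambda\operatorname{Var}_\nu g_*\le CK^2\gamma^4\big(1+\operatorname{Var}_\nu g_*\big).$$
Therefore $\operatorname{Var}_\nu g_*\le CK^2\Lambda^2h/\lambda\le1$. The bias bound follows from Lemma 3(1) and $K\gamma\le K\Lambda\sqrt{h/\lambda}$. The same lemma gives $\|d\mu_0/d\nu\|\le e^{CK}W$, so the contraction yields the stated rate.

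Finally, start from any single configuration. After one iteration the density has Gaussian tails, while $w$ decays at most exponentially. The density relative to $\nu$ is thus in $L^2(\nu)$, and the chain converges to $\pi_\eta$. Dominated convergence extends this to every initial distribution, which also proves uniqueness. ∎

## C Details to: The Poincaré constant

We return to the units $\theta$. The idea is to treat the active connections as $K$ particles. A particle can change its label by passing through weight zero, where a function on $\Theta$ does not see the label.

**Theorem 2.** *Let $\mathcal X$ be the set of bases of a matroid. Let $U=U_0+U_1$ on $\Theta$, where $U_0$ is $C^2$ on each orthant and $\sup U_1-\inf U_1\le\Delta$. Suppose that for all $S$, all $\theta\in O_S$ and all $k\in S$,*
$$\int_0^\infty e^{U_0(\theta)-U_0(\theta+se_k)}ds\le\kappa,\qquad|\partial_j\partial_kU_0(\theta)|\le L_0\quad(j\in S,\ j\ne k).$$
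*If $9(K-1)L_0\kappa^2<1$, then (A2) holds with*
$$\lambda=e^{-\Delta}\,\frac{1-9(K-1)L_0\kappa^2}{4\kappa^2}.$$

*Proof.* Since $\operatorname{Var}f=\inf_z\mathbb E(f-z)^2$, the bounded term $U_1$ costs a factor of at most $e^\Delta$ (the Holley–Stroock argument). So assume $U_1=0$. By taking a limit, we may also assume $L_0>0$. Put $\delta=9L_0\kappa^2$. List the active connections in uniformly random order as particles $p_i=(k_i,s_i)$, with $s_i=\theta_{k_i}$.

*One particle.* Condition on all labels and on all positions except one, $s$. By hypothesis, the conditional density $\varrho$ of $s$ satisfies $\mathbb P(s>r)\le\kappa\varrho(r)$. Hence
$$\mathbb P(s>r)\le e^{-r/\kappa},\qquad\mathbb Es^2\le2\kappa^2.\tag{14}$$
For bounded Lipschitz $\phi$, we have $\mathbb E(\phi(s)-\phi(0))^2=2\int_0^\infty(\phi(r)-\phi(0))\phi'(r)\,\mathbb P(s>r)\,dr$. Cauchy–Schwarz gives Hardy's inequality
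$$\mathbb E\big(\phi(s)-\phi(0)\big)^2\le4\kappa^2\,\mathbb E\,\phi'(s)^2.\tag{15}$$

*Two particles.* Let $K\ge2$. Condition on all but two particles $p=(k,s)$ and $p'=(k',s')$, and let $\Pi$ be their joint law. Contracting the other labels leaves a matroid of rank two. Its non-loops split into parallel classes, and the admissible pairs are exactly those from different classes. Thus $\Pi=e^{-d}\,\Pi_0$, where $\Pi_0$ has density proportional to
$$e^{-u(p)-u(p')}\,\mathbf 1\{k,k'\text{ lie in different classes}\}.$$
Here $u(p)$ is the change in $U_0$ caused by inserting $p$ alone, and $d$ is the mixed second difference of $U_0$, so $|d|\le L_0ss'$. We claim that
$$\mathbb E_\Pi[\phi(p)\phi(p')]\le\delta\,\mathbb E_\Pi\,\phi(p)^2\qquad\text{whenever }\mathbb E_\Pi\,\phi(p)=0.\tag{16}$$

Put $r=L_0^{-1/2}$ and $\Omega=\{s,s'\le r\}$. First suppose instead that $\int_{s\le r}\phi\, e^{-u}dp=0$. Let $z_i$ be the part of this integral that comes from the $i$th class. Then $\int_\Omega\phi(p)\phi(p')\,d\Pi_0$ is a positive multiple of $(\sum_iz_i)^2-\sum_iz_i^2\le0$. On $\Omega$ we have $|d|\le1$, so $|\Pi-\Pi_0|\le2L_0ss'\,\Pi$ there. Cauchy–Schwarz and (14) give
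$$\begin{aligned}\mathbb E_\Pi[\phi(p)\phi(p')]&\le2L_0\,\mathbb E_\Pi\big|\phi(p)s'\cdot\phi(p')s\big|+2\,\mathbb E_\Pi\big|\phi(p)\mathbf 1_{\{s'>r\}}\cdot\phi(p')\big|\\&\le\big(4L_0\kappa^2+2e^{-r/(2\kappa)}\big)\,\mathbb E_\Pi\,\phi(p)^2\le\delta\,\mathbb E_\Pi\,\phi(p)^2 .\end{aligned}$$
The last step uses $e^{-t/2}\le16/(et)^2$. So the inequality in (16) holds on a subspace of codimension one. If it failed for a centered $\phi$, then, since $\delta<1$, it would fail for every nonzero element of the span of $1$ and $\phi$. That span meets the subspace nontrivially, so (16) follows.

*All particles.* Let $Q_if=f-\mathbb E[f\mid p_j,\ j\ne i]$. These operators are orthogonal projections. Under $\Pi$, let $f$ be centered and symmetric, and put $\phi(p)=\mathbb E_\Pi[f\mid p]$. By (16),
$$2\|\phi\|_2^2=\langle f,\phi(p)+\phi(p')\rangle\le\sqrt{2(1+\delta)}\,\|f\|_2\|\phi\|_2 .$$
Hence $\langle f,(Q_i+Q_j)f\rangle=2\|f\|_2^2-2\|\phi\|_2^2\ge(1-\delta)\|f\|_2^2$. The operator $Q_i+Q_j$ preserves symmetry in the pair and annihilates constants. By the spectral theorem, $(Q_i+Q_j)^2\ge(1-\delta)(Q_i+Q_j)$ on symmetric functions.

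Average over the other particles and sum over pairs. With $Q=\sum_iQ_i$, this gives, on symmetric functions,
$$Q^2+(K-2)Q\ge(1-\delta)(K-1)Q,\qquad\text{that is,}\qquad Q^2\ge\big(1-(K-1)\delta\big)Q.$$
The last inequality also holds for $K=1$. A symmetric function in the kernel of $Q$ is constant on each orthant and takes the same value on bases that differ by one exchange. By the basis exchange property it is constant. Therefore
$$\big(1-(K-1)\delta\big)\operatorname{Var}_\pi f\le\sum_i\mathbb E(Q_if)^2 .$$

Now let $f$ be as in (A2). The function $f|_{s_i=0}$ depends on neither $s_i$ nor $k_i$. By (15),
$$\mathbb E(Q_if)^2\le\mathbb E\big(f-f|_{s_i=0}\big)^2\le4\kappa^2\,\mathbb E(\partial_{s_i}f)^2 .$$
Summing over $i$ proves the theorem. ∎

The two cases in Section 3 follow by taking $U_0=\alpha|\theta|_1/T$ and $U_0=U$, respectively.

## D Details to: Unbounded gradients

The energy inequality (13) does not use (A2). This lets us cut off the error far from the origin and use a Poincaré inequality only on a fixed box.

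**Theorem 3.** *Let $\mathcal X$ be the set of bases of a matroid, and let $E\ge0$. Suppose that, for some $N\ge1$, the quantities $E$, $|\partial_j\partial_kE|$ and (almost surely) $|\widehat E_k|$ are at most $N(1+|\theta|_1)^N$ on each orthant. Suppose also that $\mu_0\le N\pi_0$. Then for every $\varepsilon\in(0,1)$ there are $\tau,\eta_0>0$, depending only on $\varepsilon,N,K,\alpha,T$, such that (3) holds.*

*Proof.* In this proof, constants may depend on $\varepsilon,N,K,\alpha,T$, but not on $M$ or $\eta$. At a cost of $\varepsilon/2$ in total variation, condition $\mu_0$ on a set $\{|\theta|_1\le C\}$.

*Truncation.* Let $R=\log^2(1/\eta)$. Fix a smooth function $\vartheta$ with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Replace $E$ by $E_R=\vartheta(|\theta|_1/R)E$, with the unbiased gradient estimate $\vartheta\widehat E_k+E\vartheta'/R$. The two algorithms agree until $|\theta|_1$ exceeds $R$.

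Let $\pi_R$ be the new posterior. By Jensen's inequality, $\int e^{-E/T}d\pi_0\ge c$. Since $0\le E_R\le E$, we get $\pi,\pi_R\le C\pi_0$ and $\|\pi-\pi_R\|_{\rm TV}\le Ce^{-cR}$. The truncated problem satisfies (A1) with $\Lambda\le CR^C$. Consequently $K\gamma\to0$ and $\eta^{-3/2}K^2\gamma^4\to0$ as $\eta\to0$.

Let $\nu$, $J$, $\mathcal D$ and $P$ refer to the truncated problem, and let $g_n$ be the $\nu$-density after $n$ iterations. Lemma 3(1) gives $\|g_0\|\le C$. Iterating (13) gives
$$\max_{n\le\eta^{-3/2}}\|g_n\|\le C,\qquad\sum_{1\le n\le\eta^{-3/2}}\mathcal D(g_n)\le C,\qquad\max_{n\le\eta^{-3/2}}\|\nu P^n-\nu\|_{\rm TV}=o(1).\tag{17}$$
For the last statement, start from the density $1$, whose iterates have squared norm $1+o(1)$. Lemma 3(3) and (4) give $\nu(|\theta|_1>R)\le Ce^{-cR}$. By Cauchy–Schwarz and a union bound, the two algorithms separate by time $\eta^{-3/2}$ with probability at most $C\eta^{-3/2}e^{-cR}=o(1)$.

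*A local inequality.* By Theorem 2, $\pi_0$ satisfies (A2) with constant $\alpha^2/(4T^2)$. Apply the folding map $s\mapsto\operatorname{dist}(s,2r\mathbb Z)$ to every coordinate. It maps each orthant into itself and has derivative $\pm1$ almost everywhere. So the image of $\pi_0$ satisfies the same inequality. On the box $\{|\theta|_\infty\le r\}$, this image is comparable to $\pi_R$ within a factor $C_r$. The complement of the box has $\pi_R$-mass at most $Ce^{-cr}$.

Take $z$ to be the $\pi_R$-mean of $f$ on the box, and use Cauchy–Schwarz outside the box. For large $r$ and every $f$ as in (A2), we obtain
$$\inf_z\|f-z\|_{L^1(\pi_R)}\le C_r\|\nabla_\theta f\|_{L^2(\pi_R)}+Ce^{-cr}\|f\|_{L^2(\pi_R)}.$$
Apply this to $f=Jg$ for bounded $g$. Lemma 3(3) and the bound $J|g-z|(t)\le(\operatorname{Var}_{J_t}g)^{1/2}+|Jg(t)-z|$ give
$$\inf_z\|g-z\|_{L^1(\nu)}\le C_r\sqrt{\mathcal D(g)/\eta}+Ce^{-cr}\|g\|.\tag{18}$$
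By truncating values, (18) extends to $L^2(\nu)$. For a probability density $g$, its left side is at least $\frac12\|g-1\|_{L^1(\nu)}$.

*Conclusion.* Fix $\tau$ and let $\eta$ be small. By (17), some $n_*\in[1,\tau/\eta]$ has $\mathcal D(g_{n_*})\le C\eta/\tau$. For $n_*\le n\le\eta^{-3/2}$, (17) and (18) then give
$$\|g_n\nu-\nu\|_{\rm TV}\le\|g_{n_*}\nu-\nu\|_{\rm TV}+\|\nu P^{n-n_*}-\nu\|_{\rm TV}\le C_r\tau^{-1/2}+Ce^{-cr}+o(1).$$
Also $\|\nu-\pi\|_{\rm TV}=o(1)$. Choosing first $r$, then $\tau$, and then $\eta_0$ proves (3). ∎

## E Details to: Sharpness

For $\beta>0$, let $\varpi_\beta$ be the stationary law of $x\mapsto(x-\beta+\xi)_+$. It is the law of the maximum of a Gaussian random walk with drift $-\beta$. By the formula of Chang & Peres (1997), stated as Theorem 1 in Janssen & van Leeuwaarden (2007), its atom at zero is
$$a(\beta)=\sqrt2\,\beta\,\exp\big(-c_*\beta+O(\beta^3)\big)\quad(\beta\to0),\qquad c_*=0.5826\ldots\tag{19}$$

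**Proposition 1.** *Let $\mathcal X$ consist of all $K$-subsets, use exact gradients, and let $h$ satisfy the condition of Theorem 1.*

1. *For $E=0$, we have $\|\pi_\eta-\pi\|_{\rm TV}\asymp K\alpha\sqrt{\eta/T}$. This is the order of the bias bound in (2), with $\Lambda=4\lambda=\alpha^2/T^2$.*
2. *For $K=1$, $M=2$ and $U=\theta_1+2\theta_2$, the laws of $S$ under $\pi_\eta$ and $\pi$ are at distance $\asymp\sqrt h$ as $h\to0$.*

*Proof.* Let $U=\sum_ku_k\theta_k$ with all $u_k>0$, and put $\beta_k=u_k\sqrt{h/2}$. In the units of Appendix B, give each orthant the measure $\bigotimes_{k\in S}\varpi_{\beta_k}/a(\beta_k)$. The parameter update preserves it. Every factor has an atom of mass one at zero, so the architecture is conditionally uniform given the weights, and rewiring preserves the measure as well. By Theorems 1 and 2, its normalization is $\pi_\eta$.

In the first case all $\beta_k$ equal $\beta=\alpha\sqrt{\eta/(2T)}$, and the condition on $h$ gives $K\beta\le c$. Under $\pi_\eta$, some active weight is zero with probability $1-(1-a(\beta))^K\ge cK\beta$. Under $\pi$ this event has probability zero. Theorem 1 supplies the matching upper bound.

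In the second case put $\beta=\sqrt{h/2}$. The odds of $S=\{1\}$ against $S=\{2\}$ are $2$ under $\pi$. By (19), under $\pi_\eta$ they are
$$\frac{a(2\beta)}{a(\beta)}=2\exp\big(-c_*\beta+O(\beta^3)\big),$$
which proves the claim. ∎
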